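# The Maximal Frequent Itemset Sampling Bound: A Counterexample and Two Short Repairs

Claude

*Autonomous unpublished manuscript*

## Abstract

Frequent itemsets can be mined approximately from a random sample of a database. The main theorem of the VISTA report [1] asserts that

$$\frac{12}{\epsilon^2\theta}\bigl(\log m+\log|M_{\ge\theta}|+\log 2h\bigr)$$

sampled transactions yield an $\epsilon$-close solution with probability at least $1-1/h$. Here $m$ is the number of items and $M_{\ge\theta}$ is the family of maximal $\theta$-frequent itemsets.

We cannot give a simpler proof of this theorem, because it is false. There are databases with $|M_{\ge\theta}|=1$ on which every algorithm that sees only a uniform sample needs $\Omega(m/\theta)$ transactions, for fixed $\epsilon$ and success probability $1/2$.

We give short proofs of two corrected statements, both for sampling with replacement. First, the formula holds with the same algorithm and constants if $|M_{\ge\theta}|$ is replaced by the number of closed itemsets of support at least $(1-\epsilon)\theta$. Second, a sample of size $O\bigl(\frac1{\epsilon^2\theta}\log\frac{2m\mu h}{\epsilon\theta}\bigr)$ suffices, where $\mu$ is the largest number of maximal frequent itemsets at any one threshold in $[(1-\epsilon)\theta,1]$.

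# Chapter 1. Introduction

Mining a sample saves a scan of the database, provided we know how large the sample must be. This paper examines what the number of maximal frequent itemsets says about that size.

## 1.1 Frequent Itemset Mining

A database is a list of transactions, each of which is a set of items. The support of an itemset is the fraction of transactions that contain it. The mining problem [2] asks for all itemsets of support at least $\theta$.

Support can only fall when items are added, so the maximal frequent itemsets determine which itemsets are frequent. The closed frequent itemsets of Pasquier et al. [9] determine their supports as well.

## 1.2 Sampling for Frequent Itemset Mining

Toivonen [16] mined a sample at a lowered threshold and checked the result against the database. His check uses the negative border, the family of minimal infrequent itemsets. Riondato and Vandin [14] used this border to control false positives. Ravi Kiran [11] used a bound on its size in sampling for top-$K$ itemsets.

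A separate line of work asks whether an itemset stays closed in a random subsample. Tatti, Moerchen and Calders [15] studied this probability as a measure of robustness. Buzmakov, Kuznetsov and Napoli [4, 5] bounded the related stability index using the smallest loss of support caused by adding an item. We borrow that quantity, and the idea behind their bound, in Chapter 5.

## 1.3 Theoretical Bounds

Chakaravarthy, Pandit and Sabharwal [6] proved the **longest transaction (LT)** bound, which is linear in the maximum transaction length. Riondato and Upfal [12] gave bounds linear in a VC-dimension. They also noted that the closed itemsets account for all the distinct sets of supporting transactions, and later used closed itemsets to bound Rademacher averages [13].

The report [1] proposed the **maximal frequent itemset (MFI)** bound

$$n\ \ge\ \frac{12}{\epsilon^2\theta}\bigl(\log m+\log|M_{\ge\theta}|+\log 2h\bigr)\tag{1.1}$$

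as its Theorem 3.3. Lower bounds for itemset sketches are known [8, 10], but they are not stated in terms of $|M_{\ge\theta}|$. We know of no earlier refutation of (1.1).

## 1.4 Contributions

We first show that (1.1) fails for every algorithm that works from a uniform sample alone. It fails even if the algorithm is told $|M_{\ge\theta}|$ and need not report frequencies (Theorem 3.1). A proof of the original statement at full strength is therefore impossible.

We then prove the **closed frequent itemset (CFI)** bound (Theorem 4.3). It is (1.1) with one change: it counts the itemsets that are maximal at *some* threshold in $[(1-\epsilon)\theta,1]$. The proof is a single union bound built from standard ingredients. It also guarantees the accuracy of the reported frequencies, which the argument in [1] does not address.

Finally, we prove the **peak** bound (Theorem 5.3), which counts maximal itemsets only at the worst single threshold in that range. It can be exponentially smaller than the CFI bound. It carries an extra logarithmic term, which cannot simply be deleted for the algorithm analyzed in [1]. Its key step is a union bound weighted by the length of the interval of thresholds at which each itemset is maximal. We have not seen this step elsewhere.

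Both upper bounds assume sampling with replacement.

## 1.5 Organization

Chapter 2 fixes notation and Chapter 3 gives the counterexample. Chapters 4 and 5 prove the CFI and peak bounds. Chapter 6 concludes.

# Chapter 2. Problem Formulation

The database $T$ has $N$ transactions, or rows, over a set $\mathcal I$ of $m\ge1$ items. The sample $S$ consists of $n$ rows drawn independently and uniformly. We write $f_X$ and $f_X^S$ for the supports of an itemset $X$ in $T$ and in $S$. The empty itemset has support 1.

Let $F_{\ge\sigma}=\{X:f_X\ge\sigma\}$ be the family of $\sigma$-frequent itemsets, and let $M_{\ge\sigma}$ consist of its maximal members under inclusion. Logarithms are natural. Throughout, $0<\epsilon<1$, $0<\theta\le1$, $h>1$, and

$$q=1-\epsilon/2,\qquad \tau=(1-\epsilon)\theta .$$

As in [1], a list of itemsets with reported frequencies is an **$\epsilon$-close solution** if:

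- **(a)** it contains every $X$ with $f_X\ge\theta$;
- **(b)** it contains no $X$ with $f_X<\tau$;
- **(c)** the frequency reported for each listed $X$ lies in $[(1-\epsilon)f_X,(1+\epsilon)f_X]$.

If $f_X>0$, the *closure* $\overline X$ is the intersection of all rows of $T$ that contain $X$. The itemsets $X$ and $\overline X$ lie in exactly the same rows. We call $X$ *closed* if $X=\overline X$, and write $C_{\ge\tau}$ for the family of closed $\tau$-frequent itemsets. A maximal frequent itemset is closed, and a closed itemset $X$ is maximal at the threshold $f_X$. Hence

$$C_{\ge\tau}=\bigcup_{\tau\le\sigma\le1}M_{\ge\sigma}.$$

We use the Chernoff bounds [3]. If $Z$ is binomial with parameters $n$ and $p$, and $0<\delta\le1$, then

$$\Pr[Z\le(1-\delta)np]\le e^{-\delta^2np/2},\tag{2.1}$$

$$\Pr[Z+j\ge(1+\delta)na]\le 2^je^{-\delta^2na/3}\qquad(a\ge p,\ j\in\{0,1\}).\tag{2.2}$$

To obtain the form (2.2), apply Markov's inequality to $(1+\delta)^{Z+j}$, whose mean is at most $2^je^{\delta na}$, and use $(1+\delta)\log(1+\delta)-\delta\ge\delta^2/3$.

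# Chapter 3. Failure of the MFI Bound

We construct databases with a single maximal frequent itemset, in which each row reveals at most one item outside that itemset.

## 3.1 The Databases

Let $\theta$ be rational. Split $m=sk$ items into $k$ blocks of size $s\ge2$. A *selector* is a set $B$ containing exactly one item from each block.

Take any $N$ for which $\theta N/k$ is an integer, and reserve $\theta N/k$ row positions for each block. In the database $T_B$, the positions reserved for a block hold $\mathcal I\setminus\{b\}$, where $b$ is the item of $B$ in that block. All other rows are empty. For nonempty $X$,

$$f_X=\theta\Bigl(1-\frac{|X\cap B|}{k}\Bigr).\tag{3.1}$$

Thus $M_{\ge\theta}=\{\mathcal I\setminus B\}$.

**Claim 3.1.1.** *If $B$ and $B'$ differ in more than $\epsilon k$ blocks, then no output satisfies (a) and (b) for both $T_B$ and $T_{B'}$.*

*Proof.* Condition (a) for $T_{B'}$ puts $\mathcal I\setminus B'$ in the output. By (3.1), its support in $T_B$ is $\theta(1-|B\setminus B'|/k)<\tau$. ∎

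## 3.2 The Lower Bound

The next proof adapts the familiar unseen-points argument of learning theory [7].

**Theorem 3.1.** *Consider any algorithm, possibly randomized, whose only access to the database is a uniform sample of $n$ rows, with or without replacement. For some selector $B$, its output on $T_B$ satisfies (a) and (b) with probability at most*

$$\frac1s+\frac{n\theta}{(1-\epsilon)k}.\tag{3.2}$$

*Proof.* Choose $B$ uniformly at random. Call a block *seen* if one of its reserved positions is sampled. The expected number of seen blocks is at most $n\theta$. By Markov's inequality, the second term of (3.2) bounds the probability that at least $(1-\epsilon)k$ blocks are seen.

Now fix the algorithm's random choices, and fix sampled positions that leave more than $\epsilon k$ blocks unseen. Rotating the selected item cyclically in all unseen blocks at once divides the selectors into classes of size $s$. The members of a class produce the same sample, and so the same output. Any two of them differ in every unseen block. By Claim 3.1.1, the output is correct for at most one member of each class.

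The success probability averaged over $B$ is therefore at most (3.2). ∎

The databases $T_B$ differ only by a renaming of items. The theorem thus remains valid if the algorithm is told $|M_{\ge\sigma}|$ for every $\sigma$.

**Corollary 3.2.** *The MFI bound is false for every $\epsilon\in(0,1)$, every rational $\theta\in(0,1]$ and every $h>1$.*

*Proof.* Take $s=k$ and let $k\to\infty$. Since $|M_{\ge\theta}|=1$, the least $n$ satisfying (1.1) is $O(\log k)$. Then (3.2) tends to zero. ∎

With $s=4$, success probability $1/2$ requires $n\ge(1-\epsilon)m/(16\theta)$.

For a numerical instance, take $\epsilon=\theta=0.1$, $h=100$, $s=2$ and $k=10^5$. According to (1.1), a sample of 211,000 rows succeeds with probability at least $0.99$. By (3.2), the probability is below $0.74$ for some $B$.

## 3.3 Where the Original Argument Breaks

The argument for Lemma 3.2 of [1] applies a Chernoff bound to reject the one-item extensions of the maximal $\theta$-frequent itemsets. This requires their supports to lie well below the mining threshold $q\theta$. In $T_B$ they have support $\theta(1-1/k)$, which is *above* that threshold once $k>2/\epsilon$.

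Counting maximal itemsets at a lower threshold does not repair the statement. Suppose $\theta\le1/2$ and $\epsilon<1/4$, and replace $\theta N$ fixed empty rows of each $T_B$ by $\mathcal I$. Now $M_{\ge\sigma}=\{\mathcal I\}$ for every $\sigma\le\theta$.

If $|B\setminus B'|>4\epsilon k$, then $\mathcal I\setminus B'$ has support $2\theta$ in the modified $T_{B'}$ and less than $(2-4\epsilon)\theta$ in the modified $T_B$. Since $(1+\epsilon)(2-4\epsilon)<2(1-\epsilon)$, no output satisfies (a) and (c) for both. The proof of Theorem 3.1 then bounds the probability of an $\epsilon$-close solution by (3.2) with $4\epsilon$ in place of $\epsilon$.

**Comment:** Lemma 3.1 of [1], which concerns only condition (a), is correct. The sample size (1.1) therefore suffices if the candidates are afterwards counted in a full pass over $T$, as in [16]. That pass is what [1] sets out to avoid.

# Chapter 4. The Closed Frequent Itemset Bound

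## 4.1 Errors of the Relaxed Random Algorithm

We keep the algorithm of [6], called RelaxedRandom in [1]. It reports every $X$ with $f^S_X\ge q\theta$, together with the frequency $f_X^S$. Call an itemset $X$

- *low* if $f_X\ge\theta$ and $f_X^S<qf_X$;
- *high* if $f_X^S\ge\max\{q\theta,\ f_X/q\}$.

If $X$ is reported and is not high, then

$$q\theta\le f_X^S<f_X/q,\qquad\text{and so}\qquad f_X>q^2\theta>\tau.\tag{4.1}$$

**Claim 4.1.1.** *If no itemset is low or high, the output is $\epsilon$-close.*

*Proof.* A $\theta$-frequent itemset that is not low is reported, which gives (a). Inequality (4.1) gives (b). It also gives the upper bound in (c), because $1/q\le1+\epsilon$.

Finally, every reported $X$ has $f_X^S\ge qf_X$. If $f_X\ge\theta$, this holds because $X$ is not low. Otherwise it follows from $f^S_X\ge q\theta$. ∎

Put $\eta=e^{-n\epsilon^2\theta/12}$.

**Claim 4.1.2.** *A fixed itemset $X$ is low with probability at most $\eta$, and high with probability at most $\eta$.*

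*Proof.* For the first statement, use (2.1) with $\delta=\epsilon/2$. For the second, use (2.2) with $j=0$, $a=\max\{q^2\theta,f_X\}$ and $\delta=\epsilon/(2q)\le1$. Here $1+\delta=1/q$ and $\delta^2a\ge\epsilon^2\theta/4$. ∎

## 4.2 Excluding Low Itemsets

**Lemma 4.1.** *The probability that some itemset is low is at most $|C_{\ge\tau}|\,\eta$.*

*Proof.* If $X$ is low, then so is $\overline X$, which belongs to $C_{\ge\tau}$. ∎

## 4.3 Excluding High Itemsets

The following is a form of the negative border argument [14, 16].

**Claim 4.3.1.** *If some itemset is high, then $Y\cup\{i\}$ is high for some $Y\in F_{\ge\tau}$ and some $i\in\mathcal I$.*

*Proof.* Let $X$ be a minimal high itemset. It is nonempty, because $f^S_\emptyset=1<f_\emptyset/q$. Pick $i\in X$ and put $Y=X\setminus\{i\}$. Then $Y$ is reported, since $f_Y^S\ge f_X^S\ge q\theta$. It is not high, so $f_Y>\tau$ by (4.1). ∎

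**Lemma 4.2.** *The probability that some itemset is high is at most $m|C_{\ge\tau}|\,\eta$.*

*Proof.* The itemsets $Y\cup\{i\}$ and $\overline Y\cup\{i\}$ lie in the same rows. We may therefore take $Y\in C_{\ge\tau}$ in Claim 4.3.1, which leaves $m|C_{\ge\tau}|$ pairs $(Y,i)$. ∎

By the two lemmas and Claim 4.1.1, the algorithm fails with probability at most $(m+1)|C_{\ge\tau}|\eta\le2m|C_{\ge\tau}|\eta$. This proves the CFI bound.

**Theorem 4.3.** *For every database, RelaxedRandom on $n$ independent uniform rows returns an $\epsilon$-close solution with probability at least $1-1/h$ whenever*

$$n\ \ge\ \frac{12}{\epsilon^2\theta}\bigl(\log m+\log|C_{\ge(1-\epsilon)\theta}|+\log2h\bigr).$$

**Comment:** Since $|C_{\ge\tau}|\le2^m$, this size is $O(m/\theta)$ for fixed $\epsilon$ and fixed $h\ge2$. It thus matches Theorem 3.1 up to a constant factor on the databases $T_B$ with $s=4$.

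# Chapter 5. The Peak Bound

The report [1] describes its assumption as knowledge of the histogram of maximal itemsets across thresholds. We now obtain a bound from the peak of that histogram,

$$\mu=\max_{\tau\le\sigma\le1}|M_{\ge\sigma}|.$$

The algorithm, the terms low and high, and $\eta$ are as in Chapter 4.

## 5.1 Excluding Low Itemsets

**Lemma 5.1.** *The probability that some itemset is low is at most $n\mu\eta$.*

*Proof.* For $j=0,\dots,n-1$, let

$$G_j=\{X:f_X\ge\theta,\ qf_X>j/n\}.$$

These families do not depend on the sample. A nonempty $G_j$ equals $F_{\ge\sigma}$, where $\sigma\ge\theta$ is the least support of its members. It therefore has at most $\mu$ maximal members.

Suppose $X$ is low, and write $f_X^S=j/n$. Then $j<n$ and $X\in G_j$. A maximal member $A\supseteq X$ of $G_j$ satisfies $f_A^S\le j/n<qf_A$, so it is low too. Apply Claim 4.1.2 to the at most $n\mu$ possible sets $A$. ∎

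## 5.2 Excluding High Itemsets

For each $Y\in F_{\ge\tau}\setminus M_{\ge\tau}$, fix a one-item extension $Y^+\supsetneq Y$ of largest support. Then $Y^+\in F_{\ge\tau}$. Define the *gap*

$$g(Y)=f_Y-f_{Y^+}.$$

This is the $\Delta$-measure of [4, 5], divided by $N$. It is also the probability that a random row contains $Y$ but not $Y^+$.

**Claim 5.2.1.** *The gaps sum to at most $\mu$.*

*Proof.* The itemset $Y$ belongs to $M_{\ge\sigma}$ for every $\sigma$ in the interval $(f_{Y^+},f_Y]$, which has length $g(Y)$. These intervals lie in $[\tau,1]$, and no point belongs to more than $\mu$ of them. ∎

**Lemma 5.2.** *The probability that some itemset is high is at most $(1+2n)m\mu\eta$.*

*Proof.* Suppose some itemset is high. By Claim 4.3.1, there is a pair $(Y,i)\in F_{\ge\tau}\times\mathcal I$ with $Y\cup\{i\}$ high. Choose one with $|Y|$ largest, allowing $i\in Y$.

There are at most $m\mu$ pairs with $Y\in M_{\ge\tau}$, so this case has probability at most $m\mu\eta$.

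In the remaining case, $Y^+\cup\{i\}$ is not high, by the choice of $Y$. Its database support is at most that of $Y\cup\{i\}$, so its sample support must be strictly smaller. Hence, for some $r\le n$, the following event occurs:

> $E(Y,i,r)$: the $r$-th sampled row contains $Y$ but not $Y^+$, and $Y\cup\{i\}$ is high.

Fix any triple $(Y,i,r)$. The condition on the $r$-th row has probability $g(Y)$. Given that row, the number of sampled rows containing $Y\cup\{i\}$ is stochastically at most $Z+1$, where $Z$ is binomial with parameters $n$ and $f_{Y\cup\{i\}}$. Applying (2.2) as in Claim 4.1.2, now with $j=1$, gives

$$\Pr[E(Y,i,r)]\le2\eta\,g(Y).$$

By Claim 5.2.1, the sum over all triples is at most $2nm\mu\eta$. ∎

Together, the two lemmas give the peak bound.

**Theorem 5.3.** *For every database, RelaxedRandom on $n$ independent uniform rows returns an $\epsilon$-close solution with probability at least $1-1/h$ if either*

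$$n\ge\frac{12}{\epsilon^2\theta}\bigl(\log m+\log\mu+\log4h+\log n\bigr)\qquad\text{or}\qquad n\ge\frac{24}{\epsilon^2\theta}\log\frac{36\,m\mu h}{\epsilon^2\theta}.$$

*Proof.* The failure probability is at most $(n+m+2mn)\mu\eta\le4mn\mu\eta$. Under the first condition, this is at most $1/h$.

For the second condition, put $b=24/(\epsilon^2\theta)$, so that $\eta=e^{-2n/b}$. Since $ne^{-n/b}\le b/e$,

$$4mn\mu\eta\le\frac{36\,m\mu}{\epsilon^2\theta}\,e^{-n/b}\le\frac1h.\qquad∎$$

## 5.3 Comparing the Two Bounds

The peak bound can be far smaller than the CFI bound. Let $\mathcal I=\{1,\dots,m\}$, and let $T$ contain $2^{i-1}$ copies of $\mathcal I\setminus\{i\}$ for each $i$. All supports are distinct, so $|C_{\ge\tau}|\ge2^{m-1}$ when $\tau\le1/2$.

To bound $\mu$, let $W$ be the $\sigma$-frequent itemset of least support. For any other $\sigma$-frequent $X$, the largest item $i$ on which $X$ and $W$ differ lies in $W$. Thus $X$ is contained in $\{1,\dots,i-1\}\cup\{w\in W:w>i\}$, which has larger support than $W$. It follows that $\mu\le m+1$.

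For fixed $\epsilon$, $h$ and $\theta\le1/2$, the peak bound on this database is $O(\log m)$, while the CFI and LT bounds are of order $m$.

One might hope that (1.1) holds with $\mu$ in place of $|M_{\ge\theta}|$ and no further change. For RelaxedRandom it does not, whatever the leading constant.

**Proposition 5.4.** *Fix $\epsilon=0.1$, $h>1$ and $c>0$. There is a sequence of databases and thresholds $\theta\to0$ on which RelaxedRandom, with $n=\lceil c\,\theta^{-1}\log(2m\mu h)\rceil$, violates (b) with probability tending to 1.*

*Proof.* Split $m=2d$ items into pairs $P_1,\dots,P_d$. Include one *light* row $\mathcal I\setminus\{y\}$ for each item $y$. List the sets $\mathcal I\setminus(P_j\cup\{y\})$, for all $j\le d$ and $y\in\mathcal I$, as $t_1,\dots,t_R$ with $R=2d^2$. Include $2^rm$ copies of $t_r$ for each $r$, and put $\theta=2m/(3N)$.

An itemset that meets every pair lies in no $t_r$ and in at most $d$ light rows. Its support is therefore at most $3\theta/4<\tau$. So every $\tau$-frequent $X$ misses some pair, and is consequently determined by $H(X)=\{r:X\subseteq t_r\}$.

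Fix $\sigma\in[\tau,1]$. Let $W$ be a $\sigma$-frequent itemset of least support, and let $X\ne W$ be $\sigma$-frequent. Let $r$ be the largest index on which $H(X)$ and $H(W)$ differ. The copies of $t_r$ outnumber the light rows and the copies of $t_1,\dots,t_{r-1}$ together. Hence $r\in H(X)\setminus H(W)$, and

$$X\ \subseteq\ t_r\cap\bigcap_{r'\in H(W),\ r'>r}t_{r'}.$$

For the same reason, the right side has larger support than $W$. Every member of $M_{\ge\sigma}$ is thus $W$ or one of these at most $R$ intersections. This gives $\mu\le R+1$, and so $n\theta=\Theta(\log d)$.

Let $d\to\infty$. The number of light draws is binomial with mean $3n\theta/2\to\infty$, so it is at least $n\theta$ with probability tending to 1. The probability that both light rows of some pair are drawn is at most $d(n/N)^2=O(d^{-1}\log^2d)$.

Outside these exceptional events, choose from each pair an item whose light row was not drawn. The resulting itemset lies in every light row drawn, so it is reported. It meets every pair, so its support is below $\tau$. ∎

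# Chapter 6. Conclusions

The MFI bound of [1] is false, since a single maximal frequent itemset can require a sample linear in the number of items. Under sampling with replacement, the same formula becomes true once it counts the closed itemsets of support at least $(1-\epsilon)\theta$. The idea of counting maximal itemsets also survives, if one uses the peak count over all thresholds in $[(1-\epsilon)\theta,1]$ and allows an extra logarithmic term.

Like the MFI bound, both replacements need an upper bound on the relevant count before they can be used to choose a sample size. Our results do not contradict the experiments in [1], which concern particular datasets.
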